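# Markov Restrictions Identify All but One Sensitivity Parameter in Trials with Non-Monotone Missing Binary Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee et al. (2021) proposed an $m$th-order Markov-restricted model for $K$ repeated binary outcomes with non-monotone missingness. They proved that the outcome distribution is identified once $K$ sensitivity parameters are supplied. In this paper, we show that the first $K-1$ need not be supplied: whatever their true values, they are identified for almost every value of the remaining parameters. The last is never identified. We also determine exactly which observed data laws leave all the sensitivity parameters free. These are the laws that split into independent blocks, each spanning at most $m+1$ visits. In the first-order model with a common sensitivity parameter, every other law admits at most five values. Finally, we give an estimator that uses no sensitivity parameter and whose uniform error over all but the last $m+1$ visits is of order $\sqrt{(\log K)/n}$.

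## 1. Introduction

Participants in longitudinal trials often miss a visit and return later. Robins (1997) proposed an identifying assumption for such data, and Scharfstein et al. (2021) embedded it in a family indexed by exponential tilting parameters $\alpha_1,\ldots,\alpha_K$, one for each visit. Their calculations use tables of size $3^K$. To handle long trials, Lee et al. (2021) added Markov restrictions of order $m$. Their main theorem states that, for specified $\alpha$, the outcome distribution is identified from the laws of the observed data at $2m+2$ consecutive visits. They note that the restrictions have testable implications, but vary $\alpha$ freely in their analysis.

Model restrictions are known to make data informative about nominal sensitivity parameters (see, for example, Daniels and Hogan, 2008; Franks et al., 2020). The best studied case is a shadow variable, which is associated with the outcome but excluded from its response model (D'Haultfœuille, 2010; Wang et al., 2014). For repeated outcomes, Ma et al. (2003) gave graphical identification criteria under a first-order Markov structure. Li et al. (2023) used the other outcomes as shadow variables, Wang et al. (2026) treated two sequential outcomes, and Díaz (2026) used the preceding treatment. Nabi and Bhattacharya (2023) studied testable implications of missing data graphs, and Saki and Faghihi (2026) characterized the graphs that are both saturated and identified. These results do not say which $\alpha$ are compatible with a given observed data law in the model of Lee et al. (2021). In that model the last $m+1$ visits have no shadow variable.

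In this paper, we strengthen the theorem of Lee et al. (2021) by removing the requirement that $\alpha$ be known, and we show that the one parameter left unidentified cannot be recovered. We then classify all observed data laws for which $\alpha$ may be varied freely. For known $\alpha$, we shorten the window to $2m+1$ visits, which is optimal in general. The early visits are handled by the shadow variable argument just cited. The final visits and the classification require new arguments, based on how tilting acts on matrices of rank one.

The paper is organized as follows. Sections 2 and 3 give the notation and the model. Section 4 states the identification results, and Section 5 treats estimation. Section 6 describes the consequences for the trial analyzed by Lee et al. (2021). Section 7 is a discussion. Proofs are in the Appendix.

## 2. Notation

Let $Y_k\in\{0,1\}$ be the outcome at visit $k$ and let $R_k$ indicate that it is observed. Put $O_k=Y_k$ if $R_k=1$ and $O_k={?}$ otherwise. Write $x_{i:j}=(x_i,\ldots,x_j)$, dropping indices outside $\{1,\ldots,K\}$. For a fixed order $m\ge1$, define

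$$U_k=Y_{k-m},\qquad S_k=Y_{k-m+1:k-1},\qquad W_k=O_{k+1:k+m},\qquad Z_k=O_{k+m+1:K},$$

with values $u,s,w,z$. Any of these may be empty.

We write $P$ for the law of $O_{1:K}$, and $f$ for distributions under the full data law. Our running target is $\psi=\sum_{k=1}^K E[Y_k]$. A function is *free of* an argument if it does not depend on it. Arithmetic on arrays is entrywise, except for products of transition matrices. Total variation distance is denoted by $\|\cdot\|$.

## 3. Markov-Restricted Model and Compatible Sensitivity Parameters

The model of Lee et al. (2021) requires that, for every $k$,

$$f(Y_k\mid Y_{1:k-1})=p_k(Y_k\mid U_k,S_k),\tag{1}$$

$$f(R_k\mid Y_{1:K},O_{k+1:K})=\pi_k(R_k\mid U_k,S_k,Y_k,W_k),\tag{2}$$

$$\operatorname{logit}\pi_k(0\mid u,s,y,w)=h_k(u,s,w)+\alpha_k y.\tag{3}$$

The full data law is $\prod_k p_k\pi_k$, and the real-valued functions $h_k$ are unrestricted. As under their positivity condition, we take all $p_k$, $\pi_k$ and $P$ to be strictly positive. They also assume $K>2m+1$, which we need only in Lemma 3 and Theorem 5.

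Call $\alpha$ *compatible* with $P$ if some law satisfying (1)–(3) with this $\alpha$ has observed data law $P$. Let $\mathcal A(P)\subseteq\mathbb R^K$ be the set of compatible vectors.

We will use the sequential imputation of Scharfstein et al. (2021) in the following form. For positive arrays $A_0,A_1,A_?$ and $t>0$, put

$$H=\frac{A_?}{A_0+tA_1},\qquad B_y=A_y(1+t^yH),\quad y=0,1.\tag{4}$$

Note that $B_0+B_1=A_0+A_1+A_?$. Start from $Q_0=P$. At step $k$, let $A_o$ be the slice of $Q_{k-1}$ at $o_k=o$ and apply (4) with $t=t_k=e^{\alpha_k}$. Let $Q_k$ be the law on $(y_{1:k},o_{k+1:K})$ whose slice at $y_k=y$ is $B_y$, and let $H_k$ be the corresponding $H$. These tables are defined whether or not $\alpha$ is compatible.

> **Independent Blocks.** Consider the sets $I$ of visits for which $(O_k:k\in I)$ is independent of the remaining observations. They are closed under complement and intersection. The minimal nonempty ones therefore partition the visits, and $P$ is the product of its margins on them. We call them the *blocks* of $P$. A block is *short* if its first and last visits differ by at most $m$. If all blocks are short, then $O_i$ and $O_j$ are independent whenever $|i-j|>m$.

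## 4. Identification

We first describe the restrictions on the observed data law exactly.

**Lemma 1.** *The vector $\alpha$ is compatible with $P$ if and only if, for every $k$,*

*(a) $H_k$ is free of $o_{k+m+1:K}$, and*

*(b) under $Q_k$, $Y_{1:k-m}$ is independent of $O_{k+1:K}$ given $Y_{k-m+1:k}$.*

*In that case $Q_k=f(Y_{1:k},O_{k+1:K})$ and $h_k=\log H_k$, so the full data law is unique.*

Next we pass to tables whose size does not depend on $K$. Let $a_k=f(U_k,S_k,O_k,W_k)$ and $b_k=f(U_k,S_k,Y_k,W_k)$, with arguments listed in time order. Thus $a_1$ is the observed law of $O_{1:m+1}$. Let $\lambda_k(y\mid u,s,w)$ be the probability that $Y_k=y$ given $U_k=u$, $S_k=s$, $R_k=0$ and $W_k=w$. For $k\le K-m-1$, define the observed conditional laws

$$T_k(z\mid s,y,w)=P\{Z_k=z\mid O_{k-m+1:k}=(s,y),\,W_k=w\},$$

$$G_k(z\mid u,s,w)=P\{Z_k=z\mid O_{k-m:k}=(u,s,?),\,W_k=w\}.$$

Let $T_k^1$ and $G_k^1$ be their margins for the single visit $O_{k+m+1}$.

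**Lemma 2.** *Under (1) and (2),*

$$b_k(u,s,y,w)=a_k(u,s,y,w)+a_k(u,s,?,w)\,\lambda_k(y\mid u,s,w),\tag{5}$$

$$a_{k+1}(s,y,w,o)=T_k^1(o\mid s,y,w)\sum_u b_k(u,s,y,w),\tag{6}$$

*where $T_k^1$ and $o$ are omitted for $K-m\le k<K$. For $k\le K-m-1$,*

$$G_k(z\mid u,s,w)=\sum_y\lambda_k(y\mid u,s,w)\,T_k(z\mid s,y,w).\tag{7}$$

*If (3) also holds, then*

$$\operatorname{logit}\lambda_k(1\mid u,s,w)=\alpha_k+\log\frac{a_k(u,s,1,w)}{a_k(u,s,0,w)}.\tag{8}$$

The independences behind this lemma extend Lemmas 1 and 2 of Lee et al. (2021), and (5), (6) and (8) rearrange their recursion. Equation (7) is a shadow variable equation.

Call visit $k\le K-m-1$ *relevant* if $T_k(z\mid s,0,w)\ne T_k(z\mid s,1,w)$ for some $(s,w,z)$. At such a point, (7) and (8) give

$$e^{\alpha_k}=\frac{a_k(u,s,0,w)}{a_k(u,s,1,w)}\cdot\frac{G_k(z\mid u,s,w)-T_k(z\mid s,0,w)}{T_k(z\mid s,1,w)-G_k(z\mid u,s,w)}.\tag{9}$$

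The same formula holds with $T_k^1$ and $G_k^1$ wherever $T_k^1$ depends on $y$.

For $k\ge K-m$ the vector $Z_k$ is empty, and we turn to the past. By Lemma 1(b), $U_k$ is independent of $W_k$ given $(S_k,Y_k)$. Hence, for $m<k<K$, the value $t=t_k$ solves

$$\operatorname{rank}\left[a_k(u,s,y,w)\left\{1+\frac{t^y\,a_k(u,s,?,w)}{a_k(u,s,0,w)+t\,a_k(u,s,1,w)}\right\}\right]_{u,w}=1\quad\text{for all }(s,y).\tag{10}$$

The $2\times2$ minors turn (10) into polynomial equations in $t$ of degree at most four.

**Lemma 3.** *Let $K>2m+1$ and fix any $\alpha$. For Lebesgue almost every $(p,h)$:*

*(a) $T_k^1(\cdot\mid s,0,w)\ne T_k^1(\cdot\mid s,1,w)$ for all $k\le K-m-1$ and all $(s,w)$;*

*(b) for $K-m\le k\le K-1$, $t_k$ is the only positive solution of (10).*

The last lemma concerns the imputation alone and assumes no Markov restriction.

**Lemma 4.** *Let $P$ be any positive law. Suppose that, for every $\alpha$, $Y_i$ and $Y_j$ are independent under $Q_K$ given the other outcomes. Then $i$ and $j$ lie in different blocks of $P$.*

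These lemmas yield our two identification theorems.

**Theorem 5.** *Let $K>2m+1$, and let the full data law satisfy (1)–(3) with parameters $(p,h,\alpha)$.*

*(a) Suppose $\alpha$ is unknown. For every true $\alpha$ and almost every $(p,h)$,*

$$\mathcal A(P)=\{(\alpha_1,\ldots,\alpha_{K-1})\}\times\mathbb R .$$

*Both $\alpha_{1:K-1}$ and $f(Y_{1:K-1})$ are identified from the laws of $2m+2$ consecutive observations. The identified set for $\psi$ is exactly the open interval*

$$\big(\psi_0,\ \psi_0+P(R_K=0)\big),\qquad \psi_0=\sum_{k<K}E[Y_k]+P(O_K=1).$$

*(b) Suppose it is known only that $\alpha_K=\alpha_{K-1}$, as when all $\alpha_k$ share an unknown value. For the same $(p,h)$, the entire full data law is identified.*

*(c) Suppose $\alpha$ is known. For every $(p,h)$, the full data law is identified from the laws of $2m+1$ consecutive observations. If $\alpha_k\ne0$ for some $m<k\le K-m$, the laws of $2m$ consecutive observations do not in general identify $E[Y_k]$.*

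Identification in (a) and (b) is global: the true law is distinguished from all competing laws in the model, including exceptional ones. The next theorem holds for every observed data law. It also shows that "almost every" cannot be deleted from Theorem 5.

**Theorem 6.** *Let $P$ be any positive law.*

*(a) If all blocks of $P$ are short, then $\mathcal A(P)=\mathbb R^K$. Otherwise $\mathcal A(P)$ is a closed set of Lebesgue measure zero.*

*(b) If $m=1$ and some block is not short, then at most five common values $\alpha_1=\cdots=\alpha_K$ are compatible with $P$.*

*(c) For any $m$, if $O_{1:K}$ is not itself a Markov chain of order $m$, then only finitely many common values are compatible with $P$.*

Thus, for $m=1$ and a common unknown parameter, the full data law is identified up to finitely many candidates if and only if some block is not short. The bound of five does not depend on $K$.

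## 5. Inference

Under the conclusion of Lemma 3(a), equation (7) determines $\lambda_k$ in every stratum. The recursion (5)–(6) is then a product of transition matrices, each determined by one window of observed data. This leads to an estimator that uses neither $\alpha$ nor (3), and whose errors do not accumulate over visits.

From $n$ i.i.d. participants, form the empirical versions $\widehat a_1$, $\widehat T_k^1$ and $\widehat G_k^1$, using any distribution when a conditioning cell is empty. Let $\widehat\lambda_k(\cdot\mid u,s,w)$ minimize

$$\Big\|\widehat G_k^1(\cdot\mid u,s,w)-\sum_y\lambda(y)\,\widehat T_k^1(\cdot\mid s,y,w)\Big\|$$

over distributions $\lambda$ on $\{0,1\}$. Then compute $\widehat b_k$ from (5) and (6). The cost is linear in $K$.

**Theorem 7.** *Assume (1) and (2). Let $\epsilon,\kappa,\delta>0$ be such that, for all $k\le K-m-1$ and all $(s,y,w)$,*

- *every value of $O_{k-m:k+m+1}$ has probability at least $\epsilon$;*
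- *$T_k^1(0\mid s,y,w)\ge\kappa$;*
- *$\|T_k^1(\cdot\mid s,1,w)-T_k^1(\cdot\mid s,0,w)\|\ge\delta$.*

*Then, for $0<\gamma<1$, with probability at least $1-\gamma$,*

$$\max_{k\le K-m-1}\|\widehat b_k-b_k\|\le\Delta_n:=\frac{5(2m+1)}{\delta\,\kappa^{2m+1}}\sqrt{\frac{3\log(2K\,3^{2m+2}/\gamma)}{n\epsilon}}.$$

All three conditions concern the observed data law, and one may always take $\kappa=\epsilon$. Summing the estimated means over $k\le K-m-1$ and dividing by $K$ estimates $\psi/K$ to within $\Delta_n+(m+1)/K$.

## 6. Implications for CTN-0044

Lee et al. (2021) analyzed this substance use trial with $K=24$, $m=1$ and a common parameter ranging from $-3$ to $3$ in each arm. We have not re-analyzed the data, and the following statements concern the population laws.

Theorem 6 leaves two possibilities in each arm. Either the 24 observations split into mutually independent singletons and adjacent pairs, or at most five points of the sensitivity curve correspond to a law in the model. Any association between visits two or more apart, such as that produced by dropout, excludes the first possibility.

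As $\alpha$ ranges freely, the imputation (4) moves $\psi$ over an interval of length $\sum_kP(R_k=0)$. The extreme imputations in their Table 2 estimate this length as 6.02 half-weeks in the control arm and 4.94 in the intervention arm. Under Theorem 5(a), the identified set has length less than one half-week, even with 24 unrelated parameters.

## 7. Discussion

The Markov restrictions of Lee et al. (2021) were introduced for computational reasons. We have shown that they also determine, for almost every law, all the sensitivity parameters but the last. An analyst who believes the restrictions can therefore learn these parameters from the data. An analyst who regards them as an approximation should be aware that most points of a sensitivity curve cannot satisfy them exactly. Lemma 4 shows that the same issue arises for any undirected graphical restriction on the outcomes.

Several questions remain. We do not know whether five is the best bound in Theorem 6(b). For a common parameter and $m\ge2$, Theorem 6(c) is only a sufficient condition. Theorem 7 does not cover estimation from (10), and its constants are too large to be informative with a few hundred participants. Inference when $\delta$ is small deserves further study.

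## Appendix

We repeatedly use two facts about a rational function that is not identically zero. Its zero set has Lebesgue measure zero, and in one variable that set is finite.

### Proof of Lemma 1

Take a law satisfying (1) and (2). Sum $\prod_{j>k}p_j\pi_j$ over the values of $y_{k+1:K}$ that agree with $o_{k+1:K}$. The result involves $y_{1:k}$ only through $(s,y_k)$, and we call it $\beta_k(o_{k+1:K}\mid s,y_k)$. Then

$$f(y_{1:k},r_{1:k},o_{k+1:K})=\Big\{\prod_{j\le k}p_j\pi_j\Big\}\,\beta_k(o_{k+1:K}\mid s,y_k).\tag{A.1}$$

Summing over $r_1,\ldots,r_k$, in that order, removes the factors $\pi_j$. So $\beta_k$ is the conditional law of $O_{k+1:K}$ given $Y_{1:k}$, and the independence in (b) holds under $f$.

Now assume (3). Let $A_o$ and $B_y$ be the slices of $f(Y_{1:k-1},O_{k:K})$ and $f(Y_{1:k},O_{k+1:K})$ at visit $k$. By (2) and (3),

$$A_y=\frac{B_y}{1+t_k^ye^{h_k}},\qquad A_?=e^{h_k}(A_0+t_kA_1).\tag{A.2}$$

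This is (4) with $H=e^{h_k}$. Induction on $k$ gives $Q_k=f(Y_{1:k},O_{k+1:K})$ and $H_k=e^{h_k}$. Conditions (a) and (b) follow.

Conversely, assume (a) and (b). By (b) at $k-1$, the table $Q_{k-1}$ is its margin on $y_{1:k-1}$ times a function of $(u,s,o_{k:K})$. The first factor cancels from $H_k$, so by (a), $h_k=\log H_k$ is a function of $(u,s,w)$. The same factor passes unchanged to $B_y$, so $Q_k(y_k\mid y_{1:k-1})$ depends on the past only through $(u,s)$. Later steps preserve the margin on $y_{1:k}$. Hence $Q_K$ satisfies (1).

Give $Y_{1:K}$ the law $Q_K$ and define $\pi_k$ by (3). Since (A.2) inverts (4), downward induction shows that $(Y_{1:k},O_{k+1:K})$ has law $Q_k$. At $k=0$ this law is $P$. ∎

### Proof of Lemma 2

The product in braces in (A.1) involves $o_{k+1:K}$ only through $w$. So the law of $Z_k$ given $(Y_{1:k},R_{1:k},W_k)$ is proportional to $\beta_k(w,z\mid s,y_k)$, and it depends on the conditioning variables only through $(s,y_k,w)$. Conditioning on the event in the definition of $T_k$ shows that

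$$f(Z_k\mid Y_{1:k},R_{1:k},W_k)=T_k(Z_k\mid S_k,Y_k,W_k).\tag{A.3}$$

This gives (6). Equation (5) is the law of total probability, and (8) is Bayes' rule applied to (3).

For (7), sum (A.1) over $z$ and set $r_k=0$. The factors with $j<k$ are free of $y_k$, because $o_k={?}$. The other factors involve only $(u,s,y_k,w)$. Hence the law of $Y_k$ given $(Y_{1:k-1},R_{1:k-1},R_k=0,W_k)$ is $\lambda_k$. In particular, $\lambda_k$ is the law of $Y_k$ given the event in the definition of $G_k$. Averaging (A.3) over that event gives (7). ∎

### Proof of Lemma 3

(a) The difference $T_k^1(0\mid s,1,w)-T_k^1(0\mid s,0,w)$ is rational in $(p,e^h)$, so it suffices to find one point where it is nonzero. Let the outcomes be independent fair coins. Put $h_j\equiv0$ for $j\ne k+1$ and

$$h_{k+1}=I(Y_k=1,\ O_{k+m+1}=0).$$

The $O_j$ with $j\ne k+1$ are mutually independent. Changing $h_{k+1}$ from 0 to 1 changes the probability of each of the three values of $O_{k+1}$. By Bayes' rule, $T_k^1(0\mid s,y,w)$ equals $P(O_{k+m+1}=0)$ when $y=0$ and differs from it when $y=1$.

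(b) Here $k>m$, so $U_k$ is present, and $W_k$ takes $d=3^{K-k}\ge3$ values. Fix one $s$ and consider the $2\times d$ matrices

$$B_y(u,w)=b_k(u,s,y,w)=f(u,s)\,p_k(y\mid u,s)\,\beta_k(w\mid s,y).$$

They do not involve $h_k$. Their sum $M$ has rank two provided that

$$p_k(1\mid0,s)\ne p_k(1\mid1,s)\quad\text{and}\quad\beta_k(\cdot\mid s,0)\ne\beta_k(\cdot\mid s,1).$$

Both inequalities hold almost everywhere. For the second, note that when $h\equiv0$, the probability of $O_{k+1}=1$ under $\beta_k(\cdot\mid s,y)$ is $p_{k+1}(1\mid s,y)/(1+t_{k+1})$, which can depend on $y$.

Fix all parameters other than $H=\exp h_k(\cdot,s,\cdot)\in(0,\infty)^{2d}$, in such a way that $M$ has rank two. Write $t=t_k$. Suppose that $t'\ne t$ also solves (10), and let $H'$ and $B_y'$ be the arrays that (4) produces from $a_k(\cdot,s,\cdot,\cdot)$ with $t'$.

Each $B_y'$ is positive of rank one, so its two rows are $g_y$ and $\xi_yg_y$ for a vector $g_y$ and a scalar $\xi_y$. Since $B_0'+B_1'=M$, the rows of $M$ are $g_0+g_1$ and $\xi_0g_0+\xi_1g_1$. Rank two forces $\xi_0\ne\xi_1$, and we can solve for $g_0$ and $g_1$. Thus $\rho_y=B_y'/B_y$ is a rational function of $(\xi_0,\xi_1)$ whose coefficients do not involve $H$.

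Both $B_y$ and $B_y'$ come from the same $A_y$, so $\rho_y(1+t^yH)=1+(t')^yH'$ for $y=0,1$. Eliminating $H'$ gives

$$(t'\rho_0-t\rho_1)\,H=(\rho_1-1)+t'(1-\rho_0).$$

In (4), every entry of $B_1$ is strictly increasing in $t$ and every entry of $B_0$ is strictly decreasing. So $\rho_1-1$ and $1-\rho_0$ are nonzero and have the same sign. No entry of the right side vanishes, and we may divide by $t'\rho_0-t\rho_1$.

It follows that $H$ lies in the image of a fixed rational map of the three variables $(\xi_0,\xi_1,t')$. Because $2d\ge6$, that image has measure zero. The exceptional set is semialgebraic in $(p,e^h)$, hence measurable, and Fubini's theorem completes the proof. ∎

### Proof of Lemma 4

We need two auxiliary results about (4). Both use the limits

$$B_0\to A_0\quad(t\to\infty),\qquad B_1\to A_1\quad(t\to0).\tag{A.4}$$

**Lemma 8.** *Let $A_0,A_1,A_?$ be positive matrices.*

*(a) If $t\ne1$ and both $1+H$ and $1+tH$ have rank one, then $H$ is free of the row index or free of the column index.*

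*(b) If $B_0$ and $B_1$ have rank one for every $t>0$, then the pair $\phi=(A_0/A_?,\,A_1/A_?)$ is free of the row index or free of the column index.*

*Proof.* (a) A $2\times2$ minor of $1+cH$ equals

$$c\,(H_{11}+H_{22}-H_{12}-H_{21})+c^2(H_{11}H_{22}-H_{12}H_{21}).$$

It vanishes at $c=1$ and $c=t$, so both coefficients vanish. The second shows that $H_{ij}=v_ig_j$ for vectors $v$ and $g$. The first then reads $(v_i-v_{i'})(g_j-g_{j'})=0$ for all indices. So $v$ or $g$ is constant.

(b) By (A.4), $A_0$ and $A_1$ have rank one, and so does $1+t^yH=B_y/A_y$. Part (a) applies to every $t\ne1$, so one of its alternatives holds for two values of $t$. Since $1/H=\phi_0+t\phi_1$, that alternative holds for $\phi$. ∎

Say that a positive array *separates* two of its coordinates if it is a product of two arrays on disjoint sets of coordinates, one set containing each. For a fixed bipartition, this property is the vanishing of certain $2\times2$ minors. Suppose an array that is rational in $t$ separates two coordinates for every $t>0$. Then one bipartition works for infinitely many $t$, and hence for all $t>0$.

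**Lemma 9.** *Let $A_0,A_1,A_?$ be positive arrays. Stack them into one array $A$ along a new coordinate $k$, and stack $B_0,B_1$ into $B$ in the same way.*

*(a) If both $B_0$ and $B_1$ separate $i$ and $j$ for every $t>0$, then $A$ separates $i$ and $j$.*

*(b) If $B$ separates $k$ and $j$ for every $t>0$, then so does $A$.*

*Proof.* (a) For each $y$, choose a bipartition for $B_y$ that works for all $t$. By (A.4) it also works for $A_y$, and so for $1+t^yH$. The two bipartitions may differ. Their common refinement has groups $x_1,x_2,x_3,x_4$, with $i$ in the first and $j$ in the fourth, such that

- $A_0$ and $1+H$ factor across $(x_1,x_2)$ and $(x_3,x_4)$;
- $A_1$ and $1+tH$ factor across $(x_1,x_3)$ and $(x_2,x_4)$.

The middle groups may be empty. For fixed $(x_2,x_3)$, both $B_y$ have rank one in $(x_1,x_4)$. By Lemma 8(b), $\phi$ is then free of $x_1$ or free of $x_4$ at that value of $(x_2,x_3)$.

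We claim that one alternative holds for all $(x_2,x_3)$. Suppose $\phi$ differs between $x_1$ and $x_1'$ at some $(x_2^*,x_3^*,x_4^*)$. Choose $t$ for which $H$ differs there too. The ratio of the values of $1+H$ at $x_1$ and $x_1'$ depends only on $x_2$. So $H$ differs between $x_1$ and $x_1'$ at $(x_2^*,x_3,x_4)$ for every $(x_3,x_4)$. The corresponding ratio for $1+tH$ depends only on $x_3$. So $H$ differs between $x_1$ and $x_1'$ at every $(x_2,x_3,x_4)$. Thus $\phi$ is free of $x_1$ at no $(x_2,x_3)$, and it must be free of $x_4$ at all of them. This proves the claim.

By symmetry, suppose $\phi$ is free of $x_4$. For any $x_4$ and $x_4'$, the ratio

$$A_o(x_1,x_2,x_3,x_4)/A_o(x_1,x_2,x_3,x_4')$$

is then the same for all three values of $o$. Taking $o=0$ shows that it depends only on $x_3$, and taking $o=1$ shows that it depends only on $x_2$. It is therefore constant. So $A$ is a function of $x_4$ times a function of its other coordinates.

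(b) Choose a bipartition that works for all $t$. Write $B_y=F_{y,t}(x)\,g_t(x')$, where $x'$ contains coordinate $j$ and $g_t$ sums to one. Because $B_0+B_1=A_0+A_1+A_?$, the factor $g_t=g$ does not depend on $t$. By (A.4), $A_0/g$ and $A_1/g$ are free of $x'$. By subtraction, so is $A_?/g$. ∎

We now prove Lemma 4 by downward induction on $k$, using the following statement.

$(C_k)$: For every $\alpha$ and every fixed value of $(y_l:l\le k,\ l\ne i,j)$, the resulting slice of $Q_k$ separates $i$ and $j$.

The hypothesis of the lemma is $(C_K)$. Assume $(C_k)$. Fix $\alpha_{1:k-1}$ and $(y_l:l<k,\ l\ne i,j)$, and let $A$ be the resulting slice of $Q_{k-1}$. It does not depend on $t_k$, which we let range over $(0,\infty)$. Since (4) acts entrywise, it commutes with taking slices. If $k\notin\{i,j\}$, Lemma 9(a) shows that $A$ separates $i$ and $j$. If $k\in\{i,j\}$, Lemma 9(b) does. This proves $(C_{k-1})$.

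Finally, $(C_0)$ says that $P$ separates $i$ and $j$, so they lie in different blocks. ∎

### Proof of Theorem 5

(a) Let $(p,h)$ satisfy the conclusions of Lemma 3. Take any other law in the model with the same laws for $2m+2$ consecutive observations. The two laws share $a_1$ and all $T_k^1$ and $G_k^1$.

Suppose they share $a_k$ for some $k<K$. If $k\le K-m-1$, they share $\alpha_k$ by (9). If $k\ge K-m$, both values of $t_k$ solve the same equations (10), so they agree by Lemma 3(b). Then (8), (5) and (6) show that the laws share $b_k$ and $a_{k+1}$. By induction they share $\alpha_{1:K-1}$, $p_{1:K-1}$ and $a_K$.

In Lemma 1, the conditions for $k<K$ do not involve $\alpha_K$, and those for $k=K$ are vacuous. So $\alpha_K$ can be changed arbitrarily in any compatible vector. By (5),

$$E[Y_K]=P(O_K=1)+\sum_{u,s}a_K(u,s,?)\,\lambda_K(1\mid u,s).$$

By (8), the sum is continuous and strictly increasing in $\alpha_K$, with limits $0$ and $P(R_K=0)$. This gives the stated interval.

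(b) By (a), $\alpha_K=\alpha_{K-1}$ is identified. Now apply Lemma 1.

(c) For known $\alpha$, equations (8), (5) and (6) compute every $a_k$ and $b_k$ from $a_1$ and the $T_k^1$. Each of these involves at most $2m+1$ consecutive visits. The table $b_k$ determines $p_k$, and $\pi_k(1\mid u,s,y,w)=a_k(u,s,y,w)/b_k(u,s,y,w)$.

For the lower bound, let the outcomes be independent fair coins. Put $h_j\equiv-\alpha_j/2$ for $j\ne k$, so that each such $R_j$ is a fair coin, and put $h_k=I(Y_{k-m}=R_{k+m})$. A window of $2m$ visits omits $k-m$ or $k+m$. Hence $h_k$ is independent of $Y_k$ and the other observations in the window, taken jointly. The observations in any such window are therefore mutually independent.

Let $P'$ be the product of the one-visit margins of this law. It has the same laws on all windows of $2m$ visits. By Lemma 1, $\alpha$ is compatible with $P'$, with constant $h_k$. In the resulting second law, the marginal odds ratio between $Y_k$ and $1-R_k$ is $t_k$. In the first law it is $t_k\,\mu(t_k)/\mu(1)$, where

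$$\mu(t)=\frac{E[H/(1+tH)]}{E[1/(1+tH)]},\qquad H\text{ uniform on }\{1,e\}.$$

The function $\mu$ is a weighted mean of $e$ and $1$ with weight ratio $(1+t)/(1+te)$, so it is strictly decreasing. Since $t_k\ne1$, the odds ratios differ. The two laws have the same margin for $O_k$, so they have different $E[Y_k]$. ∎

### Proof of Theorem 6

(a) In (4), a factor that does not involve visit $k$ cancels from $H_k$ and passes unchanged to $B_y$. So every $Q_k$ is a product over the blocks of $P$, and $H_k$ involves only the block containing $k$. If all blocks are short, Lemma 1(a) holds. Lemma 1(b) holds too, because no block meets both $\{1,\ldots,k-m\}$ and $\{k+1,\ldots,K\}$. Thus $\mathcal A(P)=\mathbb R^K$.

For general $P$, the conditions of Lemma 1 are finitely many rational equations in $t_{1:K}$, with positive denominators. So $\mathcal A(P)$ is closed, and it is either null or all of $\mathbb R^K$. In the latter case, $Q_K$ satisfies (1) for every $\alpha$. If $|i-j|>m$, no factor $p_k$ involves both $y_i$ and $y_j$, so $Y_i$ and $Y_j$ are independent given the other outcomes. By Lemma 4, $i$ and $j$ lie in different blocks. Hence all blocks are short.

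(b) We may assume that some common value is compatible. Delete the longest initial segment of visits that is a union of short blocks, and renumber. By the product structure in (a) and Lemma 1, compatible values remain compatible. At least three visits remain, and neither $\{1\}$ nor $\{1,2\}$ is a union of blocks.

If visit 1 is relevant, (9) determines the common value, since $a_1$ is observed. Otherwise (7) shows that $O_1$ is independent of $Z_1=O_{3:K}$ given $O_2$. Because neither $\{1\}$ nor $\{1,2\}$ is a union of blocks, $O_2$ is then dependent on each of $O_1$ and $Z_1$. For $o\in\{0,1,?\}$, define

$$\nu_o=P(O_2=o),\qquad \tau_o=P(Z_1=\cdot\mid O_2=o),$$

and let $q_o$, $x_oq_o$ and $d_o=1-q_o(1+x_o)$ be the probabilities of $O_1=1$, $0$ and $?$ given $O_2=o$. With common tilt $t$,

$$\sigma_o(t):=Q_1(Y_1=1\mid O_2=o)=q_o+\frac{d_o\,t}{t+x_o}.$$

Since $\sigma_o(0)=q_o$ and $\sigma_o(\infty)=1-x_oq_o$, the three functions $\sigma_o$ are not all the same. The three laws $\tau_o$ are not all the same either.

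At step 2, the matrices $A_o(u,z)=\nu_o\,\sigma_o^u(1-\sigma_o)^{1-u}\,\tau_o(z)$ have rank one. For compatible $t$, so do $B_0$ and $B_1$, by Lemma 1(b). If $t\ne1$, Lemma 8(a) shows that $(A_0+tA_1)/A_?$ is free of $z$ or free of $u$. Summing over $u$ and $z$ to find the proportionality factors, we obtain, respectively,

$$\nu_0(\tau_?-\tau_0)+t\nu_1(\tau_?-\tau_1)=0,\tag{A.5}$$

$$\nu_0(\sigma_?-\sigma_0)\,\tau_0+t\nu_1(\sigma_?-\sigma_1)\,\tau_1=0.\tag{A.6}$$

*Case 1: $\tau_0\ne\tau_1$.* Equation (A.5) has at most one solution. Distinct probability vectors are linearly independent, so (A.6) requires $\sigma_0(t)=\sigma_1(t)=\sigma_?(t)$. Two distinct fractional linear functions agree at no more than two points. Counting $t=1$, there are at most four values.

*Case 2: $\tau_0=\tau_1$.* Now $\tau_?\ne\tau_0$, so (A.5) has no positive solution. Equation (A.6) becomes

$$(\nu_0+t\nu_1)\,\sigma_?(t)=\nu_0\,\sigma_0(t)+t\nu_1\,\sigma_1(t).\tag{A.7}$$

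Clearing denominators gives degree at most four. Counting $t=1$, there are at most five values, unless (A.7) is an identity.

Suppose it is. The limits $t\to0$ and $t\to\infty$ give $q_?=q_0$ and $x_?q_?=x_1q_1$. The two terms on the right have poles at $-x_0$ and $-x_1$, while the left side has at most one finite pole. So $x_0=x_1=:x$. If $x_?=x$, then all the $q_o$ agree, and so do all the $\sigma_o$, a contradiction. If $x_?\ne x$, the residues at $-x_?$ and $-x$ must both vanish. This gives $\nu_0=x_?\nu_1$ and $\nu_0d_0=x\nu_1d_1$, whence $x_?d_0=xd_1$. But

$$x_?d_0-xd_1=x_?-x-(1+x)(x_?q_0-xq_1)=x_?-x\ne0,$$

again a contradiction.

(c) Again assume that some common value is compatible, so that (A.3) holds. Suppose no visit is relevant. We show by induction that $Z_k$ is independent of $O_{1:k}$ given $W_k$. By (A.3), it suffices that $T_k$ be free of $(s,y)$. It is free of $y$ by assumption, and $s$ is empty when $k=1$. For $k>1$, the statement at $k-1$ implies that $Z_k$ is independent of $O_{1:k-1}$ given $(O_k,W_k)$, so $T_k$ is free of $s$. Thus $O_{1:K}$ is a Markov chain of order $m$, contrary to hypothesis.

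So some visit $k$ is relevant. For a suitable $(u,s,w)$, equation (9) requires

$$t\,a_k(u,s,1,w)/a_k(u,s,0,w)$$

to equal a positive number determined by $P$. Compute $a_k$ as a margin of $Q_{k-1}$, for every common $t>0$. Its entries are rational in $t$. They lie between the smallest entry of $P$ and 1, because $B_y\ge A_y$ in (4). The displayed function is therefore rational and tends to 0 as $t\to0$. It takes a given positive value only finitely often. ∎

### Proof of Theorem 7

Let $\eta$ be the square root in the definition of $\Delta_n$. If $\eta\ge1$ the bound is trivial, so assume $\eta<1$. Chernoff's inequality states that an empirical proportion $\widehat q$ with mean $q$ satisfies $|\widehat q-q|\le\eta q$ except with probability at most $2\exp(-nq\eta^2/3)$. The windows have at most $K3^{2m+2}$ cells in all. So, with probability at least $1-\gamma$, every cell has relative error at most $\eta$. We work on this event.

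For a union $D$ of cells from one window, and a partition of $D$ into unions $D_z$ of such cells,

$$\sum_z\left|\frac{\widehat P(D_z)}{\widehat P(D)}-\frac{P(D_z)}{P(D)}\right|\le\frac{\sum_z|\widehat P(D_z)-P(D_z)|+|\widehat P(D)-P(D)|}{P(D)}\le2\eta.$$

Thus $\widehat a_1$, $\widehat T_k^1$ and $\widehat G_k^1$ have total variation error at most $\eta$. By (7), the criterion defining $\widehat\lambda_k$ is at most $2\eta$ at $\lambda_k$, and hence also at $\widehat\lambda_k$. It follows that

$$\delta\,\|\widehat\lambda_k-\lambda_k\|\le\Big\|G_k^1-\sum_y\widehat\lambda_k(y)\,T_k^1(\cdot\mid s,y,w)\Big\|\le4\eta.$$

For $2\le k\le K-m-1$, equations (5) and (6) give $b_k=b_{k-1}M_k$ for a transition matrix $M_k$. This matrix discards $U_{k-1}$, draws $O_{k+m}$ from $T_{k-1}^1$, and replaces $O_k$ by a draw from $\lambda_k$ if it is missing. Likewise $\widehat b_k=\widehat b_{k-1}\widehat M_k$. Each row of $\widehat M_k$ has error at most $\eta+4\eta/\delta\le5\eta/\delta$, and so does $\widehat b_1$.

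Let $L=2m+1$. From any state, the next $L$ observations drawn are all 0 with probability at least $\kappa^L$, and the state is then the zero vector. Any product of $L$ consecutive matrices $M_j$ therefore contracts total variation by the factor $1-\kappa^L$; this is Doeblin's argument. Telescoping gives

$$\widehat b_k-b_k=(\widehat b_1-b_1)M_2\cdots M_k+\sum_{j=2}^k\widehat b_{j-1}(\widehat M_j-M_j)M_{j+1}\cdots M_k.$$

Hence

$$\|\widehat b_k-b_k\|\le\frac{5\eta}{\delta}\sum_{i\ge0}(1-\kappa^L)^{\lfloor i/L\rfloor}=\frac{5L\eta}{\delta\kappa^L}=\Delta_n.\qquad∎$$

### Example: $m=1$ with Data Missing Completely at Random

Let $K\ge4$. Let $Y_1$ be a fair coin, and let each later outcome repeat its predecessor with probability $3/4$. Let the $R_k$ be fair coins, independent of each other and of the outcomes, so that $\alpha=0$.

For $k\le K-2$, the probability that $O_{k+2}=1$ given $O_k=y$ and $O_{k+1}={?}$ is $5/16$ for $y=1$ and $3/16$ for $y=0$. These visits are relevant, and (9) forces $\alpha_1=\cdots=\alpha_{K-2}=0$ in turn.

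At $k=K-1$, the matrices $A_o=a_k(\cdot,o,\cdot)$ satisfy $A_?=A_0+A_1$, and $A_0$ and $A_1$ have rank one. So $H=(1+\ell)/(1+t\ell)$, where $\ell=A_1/A_0$. Here $\ell(u,w)$ is $3^{2u-1}$ times $3$, $1/3$ or $1$, according as $w$ is $1$, $0$ or $?$. For $t\ne1$, $H$ depends on both $u$ and $w$, so (10) fails by Lemma 8(a).

Therefore $\mathcal A(P)=\{0\}^{K-1}\times\mathbb R$. The identified set for $\psi$ has length $1/2$, whereas varying $\alpha$ freely in (4) covers an interval of length $K/2$.
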